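# Uniform Strong Consistency of Kernel Regression Under Strong Mixing: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the theorem of Kim and Kim (2002) on uniform strong consistency of the kernel regression estimator for stationary $\alpha$-mixing data in $\mathbb R^d$. Their Hölder, positivity and moment assumptions are retained. For a bandwidth of order $n^{-\theta}$, $0<\theta<1/d$, and mixing coefficients $O(i^{-p})$, the proof needs only $p>\theta d/(1-\theta d)$, which is weaker than their condition. It also yields a polynomial rate of convergence.

*Keywords.* Kernel regression, strong mixing, uniform consistency, maximal inequalities.
*AMS subject classifications.* Primary 62G08, 62G20; Secondary 60E15.

## 1. Introduction

This note concerns almost sure uniform convergence of the kernel regression estimator computed from a time series. Earlier work on the question includes Roussas (1990), Kim and Kim (2002) and Hansen (2008). Let $\{(X_j,Y_j)\mid j\ge1\}$ be a strictly stationary sequence in $\mathbb R^d\times\mathbb R$, each pair distributed as $(X,Y)$, and let $X$ have density $f$. Given a kernel $K\ge0$ and bandwidths $h_n>0$, the function $r(x)=\mathbb E(Y\mid X=x)$ is estimated by

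$$r_n(x)=R_n(x)/f_n(x),\tag{1.1}$$

with $0/0=0$, where

$$R_n(x)=\frac1{nh_n^d}\sum_{i=1}^nY_i\,K\Big(\frac{x-X_i}{h_n}\Big),\qquad f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$

The usual proofs obtain a strong tail bound at a single point and add it up over a fine grid. Their difficulty lies in that tail bound. Kim and Kim (2002) use the high-order moment inequality of Cox and Kim (1995), optimize over the order of the moment, and quote Kim and Cox (1996) for the denominator. The other standard route uses exponential inequalities obtained by coupling, such as those of Liebscher (1996) and Rio (2017, Theorem 6.1). It is taken by Hansen (2008) and, for a median-of-means variant of (1.1), by Lovas and Tukora (2026).

We show that a second moment bound at a single point is enough. Multiplying the deviation level by four squares the probability of a deviation, up to a small mixing error. This gain pays for a union bound over a small power of $n$ groups of grid points. Repeating the two steps a fixed number of times covers the whole grid. No coupling, exponential inequality or higher moment of a sum is used, and the numerator and denominator are treated together.

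The ingredients have well-known sources. The squaring inequality for independent summands is due to Hoffmann-Jørgensen (1974). We adapt it to mixing by grouping first passage times into blocks, as in the Ottaviani inequality of Bücher (2015, Lemma 3), which is the closest earlier argument known to us; see also Dedecker *et al.* (2026). The bound at a single point is Kolmogorov's stopping argument with a delay. Related maximal inequalities for mixing sequences appear in Rio (1995) and Peligrad (1999). What we add is the alternation of squaring and union bounds over the grid, a recursion of the kind familiar from multiscale arguments in percolation.

Our results contain both uniform theorems of Kim and Kim (2002), namely their Theorems 2.1 and 2.3. Their pointwise rate in probability is a separate question and is not considered. Section 2 states and discusses the results, and Section 3 proves them.

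## 2. Theoretical Results

Write $\mathcal M_a^b=\sigma\big((X_i,Y_i):a\le i\le b\big)$. The strong mixing coefficients are

$$\alpha(q)=\sup\Big\{|P(A\cap B)-P(A)P(B)|:\ j\ge1,\ A\in\mathcal M_1^j,\ B\in\mathcal M_{j+q}^\infty\Big\}.$$

Conventions that shift the lag by one affect only the constants below. We denote the Hölder exponent by $\beta$, fix a compact set $S\subset\mathbb R^d$, and let $C$ stand for a finite constant that may change from line to line. The assumptions are as follows.

(A1) $\int K(u)\,du=1$ and $\int\|u\|^\beta K(u)\,du<\infty$ for some $\beta>0$.

(A2) $|K(x)-K(y)|\le C\|x-y\|^\beta$ for all $x,y\in\mathbb R^d$.

(A3) $f$ is Hölder continuous with exponent $\beta$, and $\inf_Sf>0$.

(A4) $\psi=rf$ is Hölder continuous with exponent $\beta$.

(A5) $Y$ has finite moments of every order.

(A6) $h_n\sim cn^{-\theta}$, where $c>0$ and $0<\theta<1/d$.

(A7) $\alpha(i)\le Ci^{-p}$, where

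$$p>\frac{\theta d}{1-\theta d}.\tag{2.1}$$

We begin with consistency.

**Theorem 2.1.** *If (A1)–(A7) hold, then*

$$\sup_{x\in S}|r_n(x)-r(x)|\to0\quad a.s.$$

Theorem 2.1 of Kim and Kim (2002) is the same statement with (2.1) replaced by

$$p>\frac{9(1+d\mu)\theta d}{2(1-\theta d)^2},\qquad \mu=\frac{\theta(d+\beta)}{\beta}.\tag{2.2}$$

The bound in (2.2) is more than $9/2$ times the bound in (2.1), so their theorem follows in its full stated range.

The same proof gives a rate. Condition (2.1) says precisely that

$$\kappa=\frac12\Big(1-\theta d-\frac1{p+1}\Big)\tag{2.3}$$

is positive.

**Theorem 2.2.** *If (A1)–(A7) hold and $0<\delta<\min\{\theta\beta,\kappa\}$, then*

$$\sup_{x\in S}|r_n(x)-r(x)|=o(n^{-\delta})\quad a.s.\tag{2.4}$$

For geometric mixing we recover Theorem 2.3 of Kim and Kim (2002).

**Theorem 2.3.** *Let (A1)–(A5) hold with $\beta=1$, let $h_n\sim n^{-1/(d+2)}$, and let $\alpha(i)\le C\rho^i$ with $0<\rho<1$. Then (2.4) holds whenever $0<\delta<1/(d+2)$.*

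**Remark 2.1.** Like (2.2), condition (2.1) asks for a wider bandwidth when the dependence is stronger. It requires $nh_n^d$ to exceed $n^{1/(p+1)}$ by a power of $n$, and it does not involve $\beta$. For $d=\beta=1$ and $\theta=1/2$, condition (2.2) reads $p>18$, whereas (2.1) reads $p>1$.

**Remark 2.2.** Condition (2.2) already admits very slow mixing. For instance, it holds with $d=1$, $\beta=\theta=0.01$ and $p=0.1$. The coefficients need not then be summable, so the moment inequality used by Kim and Kim (2002) is unavailable. A direct union bound with Rio's exponential inequality does not cover this case either. The available bound on its mixing remainder is no smaller than order $n^{-p}$, while the Hölder grid on an interval has more than $n$ points. In the proof below, the polynomial order of the grid affects only a constant, so such cases need no special treatment.

## 3. Proofs

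Suppose that $\zeta$ is $\mathcal M_1^j$-measurable, $\zeta'$ is $\mathcal M_{j+q}^\infty$-measurable, $|\zeta|\le a$ and $|\zeta'|\le b$. Hoeffding's identity gives the classical bound of Ibragimov (1962):

$$|\operatorname{Cov}(\zeta,\zeta')|=\Big|\int_{-a}^a\!\int_{-b}^b\operatorname{Cov}\big(1_{\{\zeta>s\}},1_{\{\zeta'>t\}}\big)\,dt\,ds\Big|\le4ab\,\alpha(q).\tag{3.1}$$

All of the dependence is handled in the following lemma.

**Lemma 3.1.** *For each $u$ in a finite set $U$, let $\xi_i(u)=\phi_u(X_i,Y_i)$, where $\phi_u$ is measurable and*

$$\mathbb E\,\xi_i(u)=0,\qquad|\xi_i(u)|\le1,\qquad\mathbb E|\xi_i(u)|\le\nu.$$

*Let $N$ and $q$ be positive integers, let $\lambda\ge q$, and put*

$$W_U=\max_{u\in U}\ \max_{0\le s\le t\le N}\Big|\sum_{s<i\le t}\xi_i(u)\Big|,\qquad\epsilon=\frac{N\alpha(q)}q.$$

*(a) If $\#U=1$, then $P(W_U>4\lambda)\le2Nq\nu/\lambda^2+16\epsilon$.*

*(b) For any $U$, $\ P(W_U>4\lambda)\le P(W_U>\lambda)^2+\epsilon$.*

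*(c) Let $L$ be a positive integer such that*

$$64L^2\epsilon\le1\qquad\text{and}\qquad8LNq\nu\le\lambda^2.\tag{3.2}$$

*If $\#U\le L^k$ for an integer $k\ge0$, then $P(W_U>4^{k+1}\lambda)\le1/(2L)$.*

**Proof.** (a) Omit $u$ and write $Z_j=\xi_1+\dots+\xi_j$, with $Z_j=0$ for $j\le0$. Let $I_i$ be the indicator of the event that $|Z_j|\le2\lambda$ for all $j\le i-q$. Then $1=I_1\ge I_2\ge\cdots$. Let $\sigma$ be the last $i\le N$ with $I_i=1$.

If $W_U>4\lambda$, there is a first $\tau\le N$ with $|Z_\tau|>2\lambda$. In that case $\sigma=\min\{N,\tau+q-1\}$, and so $|Z_\sigma|>2\lambda-q\ge\lambda$. Therefore $P(W_U>4\lambda)\le\mathbb EZ_\sigma^2/\lambda^2$.

Since $|Z_i+Z_{i-1}-2Z_{i-q}|\le2q$, telescoping gives

$$Z_\sigma^2=\sum_{i=1}^NI_i\,\xi_i\,(Z_i+Z_{i-1})\le\sum_{i=1}^N\big(2I_iZ_{i-q}\,\xi_i+2q|\xi_i|\big).$$

The variable $I_iZ_{i-q}$ vanishes for $i\le q$. For $i>q$ it is $\mathcal M_1^{i-q}$-measurable and bounded by $2\lambda$. As $\mathbb E\xi_i=0$, inequality (3.1) yields

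$$\mathbb EZ_\sigma^2\le16N\lambda\,\alpha(q)+2Nq\nu.$$

Divide by $\lambda^2$ and use $\lambda\ge q$.

(b) Define $W[a,b]$ in the same way as $W_U$, with the maximum taken over $a\le s\le t\le b$. This variable increases with the interval, depends only on the observations with indices $a+1,\dots,b$, and satisfies

$$W[a,b]\le b-a,\qquad W[a,c]\le W[a,b]+W[b,c]\qquad(a\le b\le c).$$

For $1\le j\le m=\lfloor N/q\rfloor$, set

$$A_j=\big\{W[0,(j-1)q]\le\lambda<W[0,jq]\big\},\qquad B_j=\big\{W[(j+1)q,(j+1)q+N]>\lambda\big\}.$$

Suppose that $W_U>4\lambda$. Then $W[0,mq]>4\lambda-q>\lambda$, so some $A_j$ occurs. For this $j$,

$$4\lambda<W_U\le\lambda+2q+W[(j+1)q,(j+1)q+N],$$

so $B_j$ occurs too.

The events $A_j\in\mathcal M_1^{jq}$ are disjoint subsets of $\{W_U>\lambda\}$. Also $B_j\in\mathcal M_{jq+q}^\infty$, and $P(B_j)=P(W_U>\lambda)$ by stationarity. Hence

$$P(W_U>4\lambda)\le\sum_{j=1}^m\big(P(A_j)P(B_j)+\alpha(q)\big)\le P(W_U>\lambda)^2+\epsilon.$$

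(c) We use induction on $k$. For $k=0$, part (a) and (3.2) give the bound $1/(4L)+1/(4L^2)\le1/(2L)$. For $k\ge1$, split $U$ into at most $L$ sets $U'$, each with at most $L^{k-1}$ elements, so that $W_U=\max_{U'}W_{U'}$. Apply (b) to each $U'$ at level $4^k\lambda$, and then the induction hypothesis:

$$P(W_U>4^{k+1}\lambda)\le\sum_{U'}\big(P(W_{U'}>4^k\lambda)^2+\epsilon\big)\le L\Big(\frac1{4L^2}+\frac1{64L^2}\Big)\le\frac1{2L}.\qquad\square$$

**Proof of Theorems 2.1 and 2.2.** Let $(V_i,g_n,g)$ denote either $(Y_i,R_n,\psi)$ or $(1,f_n,f)$. By (A1), (A3) and (A4), uniformly in $x$,

$$|\mathbb Eg_n(x)-g(x)|=\Big|\int K(u)\big(g(x-h_nu)-g(x)\big)\,du\Big|\le Ch_n^\beta.\tag{3.3}$$

Taking $g=f$ shows that $\mathbb EK((x-X)/h_n)\le Ch_n^d$ for $x\in S$. Note also that $K$ is bounded, because it is integrable and uniformly continuous.

Fix $\eta\in(0,1)$. Let $N$ be a large power of $2$. We treat all sample sizes $N/2<n\le N$ at once. For these, $h_n$ is of exact order $N^{-\theta}$. Constants may depend on $\eta$, but not on $N$, $n$ or $x$.

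We first reduce the problem to a finite family of bounded variables. Put $V_i'=V_i1_{\{|V_i|\le N^\eta\}}$, and let $D_N$ be the event that $V_i'=V_i$ for all $i\le N$. By (A5) and Markov's inequality,

$$P(D_N^c)\le CN^{-1},\qquad\mathbb E|V_i-V_i'|\le CN^{-2}.\tag{3.4}$$

Let $g_n'$ be $g_n$ with $V_i'$ in place of $V_i$. Then $g_n'=g_n$ on $D_N$, and $|\mathbb Eg_n'-\mathbb Eg_n|\le CN^{\theta d-2}\le C/N$.

Put $\gamma=\theta+3/\beta$. Choose $S_N\subset S$ with at most $CN^{d\gamma}$ points, such that each $x\in S$ is within distance $N^{-\gamma}$ of some $x'\in S_N$. By (A2),

$$|g_n'(x)-g_n'(x')|\le CN^\eta h_n^{-d}\big(N^{-\gamma}/h_n\big)^\beta\le CN^{\eta+\theta d-3}\le C/N,$$

and the same bound holds for the difference of the expectations.

Now let $U=\{(x,n):x\in S_N,\ N/2<n\le N\}$ and

$$\xi_i(x,n)=\frac{V_i'K\big((x-X_i)/h_n\big)-\mathbb E\big[V_i'K\big((x-X_i)/h_n\big)\big]}{2N^\eta\|K\|_\infty}.$$

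These variables satisfy the assumptions of Lemma 3.1 with $\nu=CN^{-\theta d}$. The preceding estimates show that, on $D_N$,

$$\max_{N/2<n\le N}\ \sup_{x\in S}|g_n(x)-\mathbb Eg_n(x)|\le CN^{\eta+\theta d-1}W_U+C/N.\tag{3.5}$$

To bound $W_U$, take

$$L=\lceil N^\eta\rceil,\qquad q=\big\lceil N^{1/(p+1)+2\eta}\big\rceil,\qquad\lambda=qN^\kappa.$$

Then $\lambda\ge q$, since $\kappa>0$. By (A7) and (2.3),

$$L^2\epsilon\le CL^2Nq^{-(p+1)}\le CN^{-2p\eta},\qquad\frac{LNq\nu}{\lambda^2}=\frac{LN\nu}{qN^{2\kappa}}\le CN^{-\eta},$$

so (3.2) holds for large $N$. Fix an integer $k>(d\gamma+1)/\eta$, independent of $N$. For large $N$ we have $\#U\le CN^{d\gamma+1}\le L^k$, and Lemma 3.1(c) gives

$$P(W_U>4^{k+1}\lambda)\le N^{-\eta}.\tag{3.6}$$

The probabilities in (3.4) and (3.6) are summable over the powers of $2$. By the Borel–Cantelli lemma, almost surely $D_N$ occurs and $W_U\le4^{k+1}\lambda$ for all large such $N$. By (2.3), $N^{\eta+\theta d-1}\lambda\le CN^{3\eta-\kappa}$ and $\kappa<1/2$. Thus (3.3) and (3.5) give

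$$\sup_{x\in S}|g_n(x)-g(x)|=O\big(n^{3\eta-\kappa}+n^{-\theta\beta}\big)\quad a.s.$$

Given $0<\delta<\min\{\theta\beta,\kappa\}$, choose $\eta<(\kappa-\delta)/3$. Then both $\sup_S|R_n-\psi|$ and $\sup_S|f_n-f|$ are $o(n^{-\delta})$ almost surely.

In particular, by (A3), almost surely $\inf_Sf_n\ge\frac12\inf_Sf>0$ for all large $n$. The function $r=\psi/f$ is bounded on $S$, and

$$r_n-r=\frac{(R_n-\psi)-r\,(f_n-f)}{f_n}.$$

This proves (2.4), and with it Theorem 2.1. $\square$

**Proof of Theorem 2.3.** Here $\theta=1/(d+2)$, $\beta=1$, and (A7) holds for every sufficiently large $p$. As $p\to\infty$, $\kappa$ tends to $(1-\theta d)/2=1/(d+2)$. Choose $p$ so that $\kappa>\delta$ and apply Theorem 2.2. $\square$
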